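# Optimal Estimation of Label Correlations in One-bit Single-label Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the correlations between labels can be learned when no instance ever carries two labels. In the noiseless one-bit model of rank $k\ge2$, with $d_1$ Gaussian features and $d_2$ classes, we prove that

$$\Theta\Big(\sqrt{d_2(d_1+d_2)}\,\min\{\sqrt k/\epsilon,\ 1/\epsilon^2\}\Big)$$

labels are necessary and sufficient to estimate the latent correlation matrix with average error $\epsilon$. The constants are universal, the estimator runs in polynomial time, and no incoherence or condition number is assumed. When $d_2\ll d_1$, the correlations can therefore be learned from fewer labels than there are features. The correlations of the binary labels themselves follow a different law, which we determine for every fixed rank. The lower bounds rest on a new inequality for the Fisher information in the signs of a nearly singular Gaussian vector.

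## 1 Introduction

Multi-label methods save annotations by exploiting correlations between classes. Qiu, Luo, Ye and Lin [1] showed how to do this when each instance comes with one bit about one random class. In their model the correlations are assumed, through a low-rank weight matrix, but they are never observed. One cannot count how often two tags occur together. We study how many labels it takes to measure these correlations, and whether the classifiers must be learned first.

Earlier work on one-bit and multi-task models mainly estimates the weights or their span. One-bit compressed sensing recovers a structured vector [2, 3], and iterative methods attain the $1/m$ rate from $m$ signs, up to logarithms [4, 5]. Aliakbarpour et al. [6] learn a representation shared by halfspaces. Cai, Chakraborty and Kpotufe [7] give sharp rates for the shared subspace in noisy multi-task models.

The closest work concerns quadratic functionals. Dicker [8] and Kong and Valiant [9] estimate signal strength from about $\sqrt{d_1}$ samples, and similar savings appear in halfspace testing [10, 11]. Inner products and distances between regression vectors are estimated in [12, 13, 14]. These guarantees decay at best like $m^{-1/2}$ for large $m$. We know of no result giving the optimal rate for such a functional of noiseless signs, or for a low-rank matrix of them.

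We determine the minimax rate for the latent correlation matrix in all four parameters $d_1,d_2,k,m$. At high accuracy the label complexity is $\sqrt{kd_2(d_1+d_2)}/\epsilon$, so the fast dependence on $\epsilon$ and the square-root dependence on $d_1$ hold together. For the correlations of the binary labels at fixed rank, the answer becomes $d_2^{1/4}(d_1+d_2)^{3/4}/\epsilon$.

The main difficulty is the lower bound. There is no noise, and the dependence on $d_1$ comes entirely from the unknown weights. We prove that these weights hide the correlations as well as added noise of a specific size would.

Section 2 formulates the problem. Section 3 gives the algorithm and the main theorems, and Section 4 gives their analysis. Section 5 concludes. Supporting proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Notation and Background

Let $2\le k\le\min\{d_1,d_2\}$, and put

$$d=d_1+d_2,\qquad \gamma=\frac{\sqrt{d\,d_2}}{m}.$$

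As in [1], $\mathcal F_k$ is the set of $d_1\times d_2$ matrices with unit columns and rank at most $k$. For an unknown $W^*=[w_1^*,\dots,w_{d_2}^*]\in\mathcal F_k$, we observe $m$ independent triples $(x_i,j_i,y_i)$. Here $x_i\sim\mathcal N(0,I_{d_1})$, the class $j_i$ is uniform on $[d_2]$ and independent of $x_i$, and

$$y_i=\operatorname{sign}\langle x_i,w^*_{j_i}\rangle .$$

An instance $x$ has scores $W^{*\top}x$ and full label vector $Y=\operatorname{sign}(W^{*\top}x)$. Their correlation matrices are

$$\Sigma^*=W^{*\top}W^*,\qquad \Psi^*=\mathbb E\,YY^\top=\tfrac2\pi\arcsin\Sigma^*,$$

where the arcsine acts entrywise. The *latent correlation matrix* $\Sigma^*$ determines the whole law of $Y$. The probability that tags $j$ and $j'$ are both present is $(1+\Psi^*_{jj'})/4$.

We measure error by $|A|_{\rm av}=d_2^{-2}\sum_{j,j'}|A_{jj'}|\le\|A\|_F/d_2$, and define

$$\mathfrak R_\Sigma=\inf_{\widehat\Sigma}\sup_{W^*\in\mathcal F_k}\mathbb E|\widehat\Sigma-\Sigma^*|_{\rm av}.$$

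The risk $\mathfrak R_\Psi$ is defined in the same way. We write $\|\cdot\|$ for the Euclidean or spectral norm and $[A]_s$ for the SVD truncation of $A$ to rank $s$. The letters $c,C$ denote positive universal constants.

**Remark 1.** For $k=1$, $\Sigma^*$ is a sign matrix and the problem is discrete. We exclude this case.

**Challenges.** An estimate of $W^*$ is not enough, since the claimed budget can be far below the number of parameters. Moment estimators avoid this obstacle, but their variance rules out a $1/m$ rate. For the lower bound, it is tempting to reveal the scores and compare Gaussian likelihoods. This fails for large $m$, because the scores then determine $W^*$ exactly.

### 2.2 Relation with Matrix Sensing and Functional Estimation

With $\lambda=\sqrt{2/\pi}$, unit vectors $v,w$ satisfy

$$\mathbb E\big[(\operatorname{sign}\langle x,w\rangle-\operatorname{sign}\langle x,v\rangle)\,x\big]=\lambda(w-v).\tag{1}$$

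See [2] or [1, Lemma 1]. This residual drives the iterations of [1, 3, 4, 5], and we use it for variance reduction. We then multiply two independent estimates, a standard device for quadratic functionals [9, 13]. Correcting a pilot estimate before taking inner products is also the approach of [12]. Our final projection is borrowed from state tomography [15].

## 3 Algorithm

The subroutine $\mathrm{Residual}(V,n)$ takes a matrix $V=[v_1,\dots,v_{d_2}]$ with unit columns and draws $2nd_2$ fresh instances. If class $j$ occurs at least $n$ times, it uses the first $n$ occurrences to form

$$\widetilde w_j=v_j+\frac1{\lambda n}\sum_i\big(y_i-\operatorname{sign}\langle x_i,v_j\rangle\big)x_i ,$$

and records the number $N_j$ of nonzero summands. Otherwise the class is called *short*, and $\widetilde w_j=v_j$, $N_j=0$. The subroutine returns $\widetilde W=[\widetilde w_j]$ and $\Omega=\operatorname{diag}(\sqrt{N_j+1}/n)$.

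> **Algorithm 1: Label Correlations from Single Labels**
>
> 1. If $m<16d_2$, return identity matrices. Otherwise let $n=2^T$ be the largest power of two with $8nd_2\le m$. Choose any $V$ with unit columns.
> 2. For $t=1,\dots,T$, compute $(\widetilde W,\Omega)=\mathrm{Residual}(V,2^t)$. Replace $V$ by the column normalization of $[\widetilde W\Omega^{-1}]_k\,\Omega$. A zero column is replaced by any unit vector.
> 3. Call $\mathrm{Residual}(V,n)$ twice to get $(\widetilde W_1,\Omega_1)$ and $(\widetilde W_2,\Omega_2)$. Set $S=\widetilde W_1^\top\widetilde W_2$.
> 4. Output $\widehat\Sigma$, the Frobenius projection of $S$ onto $\{A\succeq0:\operatorname{tr}A=d_2\}$.
> 5. Set $\bar S=\Omega_1[\Omega_1^{-1}S\Omega_2^{-1}]_{2k}\Omega_2$. Clip its entries to $[-1,1]$, apply $\frac2\pi\arcsin$, and output the result as $\widehat\Psi$.

The algorithm uses at most $8nd_2\le m$ labels and $O(\log m)$ spectral decompositions. The pilot $V$ only serves to make disagreements rare, and it need not be consistent. The matrix $\Omega$ records the noise level of each column. Dividing by it keeps a few badly fitted classes from spoiling the truncation.

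**Theorem 1.** *For all $m\ge1$ and $2\le k\le\min\{d_1,d_2\}$,*

$$c\min\{\sqrt k\,\gamma,\sqrt\gamma,1\}\ \le\ \mathfrak R_\Sigma\ \le\ C\min\{\sqrt k\,\gamma,\sqrt\gamma,1\}.$$

*Algorithm 1 attains the upper bound, even for the larger risk $(\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2)^{1/2}/d_2$.*

**Theorem 2.** *In the same range, let $\psi=\sqrt{\min\{1,\gamma\}\min\{1,d/m\}}$. Then*

$$c\,\psi\le\mathfrak R_\Psi\le Ck^{3/4}\psi,$$

*and Algorithm 1 attains the upper bound.*

For $\epsilon$ below a universal constant, Theorem 1 gives the label complexity in the abstract. At fixed rank, Theorem 2 gives the label complexity

$$\Theta\big(\min\{\sqrt{dd_2}/\epsilon^2,\ d^{3/4}d_2^{1/4}/\epsilon\}\big).$$

The two rates differ because the arcsine is steep near $\pm1$. Nearly synonymous tags are the hardest case for $\Psi^*$.

**Comparison.** Take $d_2\le d_1$. A moment estimator of the type in [9, 14], applied to each pair of classes, uses about $d_2\sqrt{d_1}/\epsilon+d_2/\epsilon^2$ labels. Theorem 1 needs $O(\sqrt{kd_1d_2}/\epsilon)$. It removes the second term and improves the first by a factor $\sqrt{d_2/k}$. Learning the columns to average error $\epsilon$ by Lemma 2 below uses $O(kd_1/\epsilon)$ labels. The bound $O(k^{1.5}d_1d_2/\epsilon)$ of [1] concerns the stronger goal of recovering $W^*$ in spectral norm.

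## 4 Theoretical Analysis

We begin with the noise in one call of the subroutine.

**Lemma 1.** *Fix $V$ and let $\delta_j=\|v_j-w_j^*\|$. For the output of $\mathrm{Residual}(V,n)$, put $E=\widetilde W-W^*$ and $F=E\Omega^{-1}$.*

*(a) For every fixed unit vector $u$,*

$$\mathbb E\,\Omega_{jj}^2\le\frac{\delta_j+1/n}{n},\qquad \mathbb E\langle u,E_{\cdot j}\rangle^2\le\frac{C\delta_j}{n},\qquad \mathbb E\langle w_j^*,E_{\cdot j}\rangle^2\le\frac{C\delta_j^3}{n}.$$

*(b) For every fixed orthogonal projection $\Pi$ of rank $s$, we have $\mathbb E\|\Pi F\|^2\le C(s+d_2)$.*

Part (b) holds however uneven the column errors are. It gives a pilot bound with no assumption on the spectrum of $W^*$.

**Lemma 2.** *Let $\delta=\min\{1,kd/m\}$. After Step 2, $\ \mathbb E\,d_2^{-1}\sum_j\|v_j-w_j^*\|\le C\delta$.*

The next theorem is the key to the lower bounds. The Fisher information of $r\sim\mathcal N(\mu,K)$ about $\mu$ is $K^{-1}$, which blows up as $K$ becomes singular. If only the signs are seen, we may replace $K$ by $K+\operatorname{diag}(r_i^2)$.

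**Theorem 3.** *Let $r\sim\mathcal N(\mu,K)$ with $K\succ0$. Put $R=\operatorname{diag}(r)$ and $M=(K+R^2)^{-1}$. For a function $f$ of the signs, let $\Phi(\mu,K)=\mathbb Ef(\operatorname{sign}r)$. Suppose $\mathbb Ef(\operatorname{sign}r)^2\le1$ at the given $(\mu,K)$.*

*(a) For every vector $a$, the directional derivative satisfies $|\partial_\mu\Phi[a]|^2\le4\,\mathbb E\,a^\top Ma$.*

*(b) Let $\kappa\ge1$ and $t_i\ge|r_i|$ be random variables, defined jointly with $r$, such that $M\preceq\kappa\operatorname{diag}(t_i^{-2})$ almost surely. For every symmetric $B$,*

$$|\partial_K\Phi[B]|^2\le C\,\mathbb E\Big[\kappa^8\sum_{i,i'}\frac{B_{ii'}^2}{t_i^2t_{i'}^2}\Big].$$

We apply this to *grouped priors*. Partition a set $\mathcal J$ of classes into groups of size at most $\ell$, and let $g(j)$ be the group of $j$. Fix a coordinate subspace $\mathbb R^p\subseteq\mathbb R^{d_1}$ and draw independent vectors $u_g\sim\mathcal N(0,I_p/p)$ in it. For $j\in\mathcal J$, let $w_j^*$ be the normalization of

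$$w_j=u_{g(j)}+v_j,$$

with offsets $v_j$ specified below. Columns outside $\mathcal J$ are fixed. Let $P$ denote the law of the data averaged over the prior, and put

$$\bar n=m/d_2,\qquad\beta=1+\bar n\ell/p .$$

Informally, the unknown $u_g$ act like noise of size $1/\beta$ in the scores.

**Theorem 4.** *There is a universal $p_0$ such that the following hold for $p\ge p_0$.*

*(a) For two deterministic offset matrices $V,V'$ whose columns are orthogonal to $\mathbb R^p$,*

$$\mathrm{TV}(P_V,P_{V'})\le C\sqrt{\bar n\beta}\,\|V-V'\|_F .$$

*(b) Let $p=d_1$ and $\mathcal J=[d_2]$, with at most $p$ groups. Let $v_j=H\theta_j$, where $\Theta=[\theta_j]\in\mathbb R^{q\times d_2}$ is deterministic and $q\le p/8$. The entries of $H$ are i.i.d. $\mathcal N(0,1/p)$, independent of the $u_g$. If $\Theta^\top\Theta$ and $\Theta'^\top\Theta'$ have the same diagonal, then*

$$\mathrm{TV}(P_\Theta,P_{\Theta'})\le C\,\frac{\bar n\beta}{\sqrt p}\,\|\Theta^\top\Theta-\Theta'^\top\Theta'\|_F .$$

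For small $p$ a simpler bound suffices. If two deterministic models differ in one column by an angle $\alpha$, each label changes with probability $\alpha/(\pi d_2)$. Hence

$$\mathrm{TV}\le\bar n\alpha/\pi.\tag{2}$$

All our constructions share one layout. For an integer $1\le q\le d_2/2$, designate $\lfloor d_2/(2q)\rfloor$ classes as *anchors of type $a$*, for each $a\in[q]$. Every other class $j$ is *free* and carries independent uniform bits $b_j\in\{\pm1\}^q$. The prior on $W^*$ depends on these bits. The following is a form of Assouad's lemma.

**Lemma 3.** *Let $A$ be $\Sigma^*$ or $\Psi^*$. Suppose that flipping any one bit changes the law of the data by at most $1/4$ in total variation. Suppose also that, for each free $j$ and each anchor $j'$ of type $a$, there is a deterministic number $h_{jj'}$ with*

$$\mathbb P\{b_{ja}(A_{jj'}-h_{jj'})\ge\Delta\}\ge7/8 .$$

*Then every estimator has Bayes risk $\mathbb E|\widehat A-A|_{\rm av}\ge\Delta/32$.*

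### 4.1 Proof of Theorem 1

**Upper bound.** Always $\|\widehat\Sigma-\Sigma^*\|_F\le2d_2$. If $m<16d_2$, then $\gamma>1/16$ and we are done. Otherwise $n\ge m/(16d_2)$, so

$$1/n\le C\min\{\gamma,\delta\},\qquad\delta/n\le C\min\{k\gamma^2,\gamma\}.\tag{3}$$

Let $E_1,E_2$ and $F_1,F_2$ be the matrices of Lemma 1 for the two calls in Step 3. Then

$$S=\Sigma^*+L+Q,\qquad L=W^{*\top}E_2+E_1^\top W^*,\qquad Q=E_1^\top E_2 .$$

Lemmas 1(a) and 2 give $\mathbb E\|L\|_F^2\le Cd_2^2\delta/n$.

Let $\Pi$ project onto the range of $F_1$, which has dimension at most $d_2$. Then $\|F_1^\top F_2\|\le\|F_1\|\,\|\Pi F_2\|$. The two calls are independent given $V$, so Lemma 1(b) yields

$$\mathbb E\big[\|F_1^\top F_2\|^2\mid V\big]\le C\,d\,d_2.\tag{4}$$

Since $\|\Omega_1\|,\|\Omega_2\|\le\sqrt{2/n}$, it follows that $\mathbb E\|Q\|^2\le Cd_2^2\gamma^2$.

The matrix $D=\widehat\Sigma-\Sigma^*$ has trace zero and at most $k$ negative eigenvalues. Its nuclear norm therefore satisfies $\|D\|_*\le\min\{2\sqrt k\|D\|_F,2d_2\}$. The projection property gives

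$$\|D\|_F^2\le\langle L+Q,D\rangle\le\|L\|_F\|D\|_F+\|Q\|\,\|D\|_* .$$

Thus $\|D\|_F\le\|L\|_F+\min\{2\sqrt k\|Q\|,\sqrt{2d_2\|Q\|}\}$. Taking second moments and using (3) proves the upper bound.

**Lower bound.** The risk is nonincreasing in $m$ and nondecreasing in $k$. By raising $m$ to $\lceil2\sqrt{dd_2}\rceil$ if necessary, assume $\gamma\le1/2$. By replacing $k$ with $\min\{k,\lfloor1/\gamma\rfloor\}$, assume $k\gamma\le1$. It then suffices to prove $\mathfrak R_\Sigma\ge c\sqrt k\gamma$.

Take $q=\lfloor k/2\rfloor$ and $\tau=c_0\sqrt k\gamma$, where $c_0\le1$ is chosen separately in the two cases below. Note that $q\tau^2\le1$. The constant $c_1\le1/2$ that separates the cases is fixed in Case 1.

*Case 1: $m<c_1kd$.* Since $k\gamma\le1$, we have $d_2<c_1^2d$. For small $c_1$ this gives $d_1\ge d/2\ge\max\{p_0,8q\}$.

Use the prior of Theorem 4(b), with $q$ groups of size at most $2d_2/q$. An anchor of type $a$ has $\theta_{j'}=e_a$, and a free class has $\theta_j=\tau b_j$. The rank is at most $2q\le k$, and $\beta\le13$.

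Flipping $b_{ja}$ changes only the off-diagonal entries in row and column $j$ of $\Theta^\top\Theta$. The squared Frobenius norm of the change is at most

$$8\tau^2\Big(\frac{d_2}{2q}+d_2\tau^2\Big)\le\frac{12\tau^2d_2}{q}.$$

So $\mathrm{TV}\le Cm\tau/\sqrt{qd_1d_2}\le Cc_0$, where $C$ does not depend on $c_1$. Fix $c_0$ so that this is at most $1/4$.

Consider a free $j$ and an anchor $j'$ of type $a$. The quantities $\|w_j\|^2$, $\|w_{j'}\|^2$ and $\langle w_j,w_{j'}\rangle$ have variances at most $C/d_1$. By Chebyshev's inequality, with probability at least $7/8$,

$$\left|\Sigma^*_{jj'}-\frac{\mathbf 1\{g(j)=g(j')\}+\tau b_{ja}}{\sqrt{2(1+q\tau^2)}}\right|\le\frac C{\sqrt{d_1}} .$$

Since $k\le d_2$, we have $\tau\sqrt{d_1}\ge c_0/(2c_1)$. Fix $c_1$ so small that the right side is at most $\tau/4$. Lemma 3 applies with $\Delta=\tau/4$.

*Case 2: $m\ge c_1kd$.* Give each anchor of type $a$ the fixed column $e_a$. For the free classes use Theorem 4(a), with $v_j=\tau\sum_ab_{ja}e_a$ and $\mathbb R^p$ orthogonal to $e_1,\dots,e_q$. Choose the groups as follows.

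- If $d_1\ge d_2$, take $p=d_1-q$ and $q$ groups of size at most $2d_2/q$.
- If $d_1<d_2$, take $p=q$ and groups of size one.

In both choices the rank is at most $2q$. Also $\beta\le1+Cm/(kd)\le C'm/(kd)$, because $c_1$ is now fixed. If $p\ge p_0$, flipping one bit gives

$$\mathrm{TV}^2\le C\tau^2\frac{m^2}{k\,d\,d_2}=Cc_0^2 .$$

If $p<p_0$, then $kd/d_2\le4p_0$ in either choice. In that event, replace every $u_g$ by one fixed unit vector of $\mathbb R^p$. A flip rotates one column by at most $2\tau$, and (2) gives $\mathrm{TV}\le\bar n\tau\le Cc_0$.

Choose $c_0$ so that $\mathrm{TV}\le1/4$. We have $\Sigma^*_{jj'}=\tau b_{ja}/\|w_j\|$, and Markov's inequality gives $\|w_j\|\le3$ with probability at least $7/8$. Lemma 3 applies with $\Delta=\tau/3$. ∎

### 4.2 Proof of Theorem 2

**Upper bound.** The loss is at most 2, and $\psi\ge1/16$ if $m<16d_2$ or $\gamma>1$. So assume neither holds.

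The matrix $\Sigma^*+L=W^{*\top}\widetilde W_2+E_1^\top W^*$ has rank at most $2k$. Write $\bar S=\Sigma^*+L+\bar Q$. By (F4) in Appendix A,

$$\|\Omega_1^{-1}\bar Q\Omega_2^{-1}\|_F\le4\sqrt k\,\|F_1^\top F_2\| .$$

Consequently $\sum_{j,j'}|\bar Q_{jj'}|\le4\sqrt k\,\|\Omega_1\|_F\|\Omega_2\|_F\|F_1^\top F_2\|$. Given $V$, apply Cauchy–Schwarz, the independence of $\Omega_1$ and $\Omega_2$, Lemma 1(a) and (4). Averaging over $V$ with Lemma 2 and (3) gives

$$\mathbb E|\bar Q|_{\rm av}\le C\sqrt k\,\gamma\delta .$$

For each pair of classes, write $w_j^*=\Sigma^*_{jj'}w_{j'}^*+\sqrt{1-\Sigma_{jj'}^{*2}}\,u$ with a fixed unit vector $u$. Define $u'$ by exchanging $j$ and $j'$. Then $|\bar S_{jj'}-\Sigma^*_{jj'}|\le A\sqrt{1-\Sigma_{jj'}^{*2}}+B$, where

$$A=|\langle u,(E_2)_{\cdot j'}\rangle|+|\langle u',(E_1)_{\cdot j}\rangle|,$$

$$B=|\langle w_{j'}^*,(E_2)_{\cdot j'}\rangle|+|\langle w_j^*,(E_1)_{\cdot j}\rangle|+|\bar Q_{jj'}| .$$

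Clipping does not increase the error, so (F5) gives $|\widehat\Psi_{jj'}-\Psi^*_{jj'}|\le C(A+\sqrt B)$. By Lemmas 1(a) and 2, Jensen's inequality and (3),

$$\mathbb E|\widehat\Psi-\Psi^*|_{\rm av}\le C\Big(\sqrt{\delta/n}+(\delta^3/n)^{1/4}+(\sqrt k\gamma\delta)^{1/2}\Big)\le C(\sqrt k\gamma\delta)^{1/2}\le Ck^{3/4}\psi .$$

**Lower bound.** By raising $m$ to $\lceil\sqrt{dd_2}\rceil$ if necessary, assume $\gamma\le1$. Take $q=1$ and $\tau=c_0\psi$ with $c_0\le1$. Anchors have $w_{j'}=u+\tau h$, and free classes have $w_j=u+\tau b_jh$. The rank is at most two.

If $d_1\ge\max\{d_2,p_0\}$, draw $u,h$ independently from $\mathcal N(0,I/d_1)$. Theorem 4(b) with one group bounds the effect of a flip by

$$\mathrm{TV}\le C\,\frac m{\sqrt{d_1d_2}}\Big(1+\frac m{d_1}\Big)\tau^2\le Cc_0^2 .$$

Otherwise $d\le Cd_2$, and hence $\tau\le Cc_0/\bar n$. Take $u,h$ fixed and orthonormal. Then (2) gives $\mathrm{TV}\le Cc_0$. In both cases $\mathrm{TV}\le1/4$ for small $c_0$.

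If $b_j=1$, then $\Psi^*_{jj'}=1$. If $b_j=-1$, then $\Psi^*_{jj'}=1-2\alpha/\pi$, where $\alpha$ is the angle between $u+\tau h$ and $u-\tau h$. With probability at least $7/8$,

$$\alpha\ge\sin\alpha\ge\frac{2\tau\sqrt{\|u\|^2\|h\|^2-\langle u,h\rangle^2}}{\|u\|^2+\|h\|^2}\ge\frac\tau2 .$$

In the Gaussian case the last step follows from Chebyshev's inequality, after enlarging $p_0$. Lemma 3 applies with $\Delta=\tau/(2\pi)$ and $h_{jj'}=1-\Delta$. ∎

## 5 Conclusion

Label correlations can be learned without seeing two labels together, and with far fewer labels than the classifiers need. For the latent correlation matrix we found the minimax rate up to universal constants, and attained it in polynomial time. For the binary correlations the rate is sharp in $d_1$, $d_2$ and $m$. Its dependence on a growing rank remains open, within the factor $k^{3/4}$ of Theorem 2.

## Appendix A. Preliminary

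Let $G$ be a standard Gaussian matrix. The first two facts are from [16, Propositions 10.1, 10.3 and 10.4].

**(F1)** For fixed $A,B$, we have $\mathbb E\|AGB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$. The norm exceeds its mean by $t\|A\|\|B\|$ with probability at most $e^{-t^2/2}$.

**(F2)** If $G$ is $a\times b$ with $a\ge2$ and $b\ge a+4$, then for $t\ge1$,

$$\mathbb P\Big\{\sigma_{\min}(G)^{-1}\ge\frac{e\sqrt b}{b-a+1}\,t\Big\}\le t^{-(b-a+1)} .$$

**(F3)** (Chernoff.) A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb P\{X\ge a\}\le(e\,\mathbb EX/a)^a$ and $\mathbb P\{X\le\mathbb EX/2\}\le e^{-\mathbb EX/8}$.

**(F4)** If $\operatorname{rank}A\le s$, then $\|[A+Z]_s-A\|_F\le2\sqrt{2s}\,\|Z\|$. Indeed, the difference has rank at most $2s$ and spectral norm at most $2\|Z\|$.

**(F5)** Let $x,x'\in[-1,1]$ and $A,B\ge0$. If $|x-x'|\le A\sqrt{1-x^2}+B$, then $|\arcsin x-\arcsin x'|\le C(A+\sqrt B)$.

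To see this, write $x=\cos\alpha$ and $x'=\cos\alpha'$ with $\alpha,\alpha'\in[0,\pi]$, and let $\theta=|\alpha-\alpha'|$. Since $\sin\frac{\alpha+\alpha'}2\ge\max\{\frac12\sin\alpha,\sin\frac\theta2\}$,

$$|x-x'|=2\sin\tfrac{\alpha+\alpha'}2\sin\tfrac\theta2\ge c\,\theta(\sin\alpha+\theta).$$

So either $c\theta\le A$ or $c\theta^2\le B$.

## Appendix B. Proof of Lemmas

### B.1 Proof of Lemma 1

Let $\Pi_j$ project onto a plane containing $v_j$ and $w_j^*$. Let $\mathcal D$ be the event that these two vectors label $x$ differently. It depends only on the direction of $\Pi_jx$, and has probability $p_j\le\delta_j/2$. That direction, the length of $\Pi_jx$, and $(I-\Pi_j)x$ are independent. Hence, for every $u$,

$$\mathbb E[\langle u,x\rangle^2\mathbf 1_{\mathcal D}]\le2p_j\|u\|^2.\tag{5}$$

By (F3), class $j$ is short with probability at most $e^{-n/4}$.

**(a)** The first bound follows from $\mathbb EN_j\le np_j$. Given that the class is not short, (1) shows that $E_{\cdot j}$ is an average of $n$ independent centered vectors. Then (5) gives the second bound on this event. On $\mathcal D$ we have $|\langle w_j^*,x\rangle|\le|\langle w_j^*-v_j,x\rangle|$, so (5) also gives the third.

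For a short class, $E_{\cdot j}=v_j-w_j^*$. This event adds at most $\delta_j^2e^{-n/4}$ to the second expectation and $\delta_j^4e^{-n/4}$ to the third. Both are within the stated bounds.

**(b)** Condition on all class indices and on the projections $\Pi_{j_i}x_i$. The remaining components are Gaussian, so we may write

$$(I-\Pi_j)E_{\cdot j}=\frac{2\sqrt{N_j}}{\lambda n}(I-\Pi_j)G_{\cdot j},$$

with $G$ standard Gaussian and independent of the conditioning. Thus $F=G\Lambda+Z$, where $\Lambda$ is diagonal with $\|\Lambda\|\le2/\lambda$, and $Z_{\cdot j}=\Pi_jF_{\cdot j}-\Lambda_{jj}\Pi_jG_{\cdot j}$. By (F1), $\mathbb E\|\Pi G\|^2\le C(s+d_2)$. It remains to show $\mathbb E\|\Pi_jF_{\cdot j}\|^2\le C$, which gives $\mathbb E\|Z\|_F^2\le Cd_2$.

The short event contributes at most $4n^2e^{-n/4}$. Otherwise $N_j$ is binomial with mean $\mu=np_j$, and

$$n\Pi_jE_{\cdot j}=\sum_{i=1}^{N_j}\zeta_i-\mu\,\mathbb E\zeta_1 .$$

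Given $N_j$, the $\zeta_i$ are i.i.d. copies of $(2/\lambda)y\,\Pi_jx$ conditioned on $\mathcal D$, and $\mathbb E\|\zeta_1\|^2=8/\lambda^2$. Therefore

$$\mathbb E\big[\|\Pi_jF_{\cdot j}\|^2\mid N_j\big]\le C\,\frac{N_j+(N_j-\mu)^2}{N_j+1}.$$

Finally, $\mathbb E(N_j+1)^{-1}\le\min\{1,1/\mu\}$, so

$$\mathbb E\frac{(N_j-\mu)^2}{N_j+1}=(\mu+1)^2\,\mathbb E\frac1{N_j+1}-(\mu+1)\le2 .\qquad∎$$

### B.2 Proof of Lemma 2

Let $\epsilon_t$ be the expected average column error after round $t$. In that round put $X=[\widetilde W\Omega^{-1}]_k-W^*\Omega^{-1}$. By (F4) and Lemma 1(b), $\mathbb E\|X\|_F^2\le Ckd$.

Before normalization, the column errors sum to $\sum_j\Omega_{jj}\|X_{\cdot j}\|\le\|\Omega\|_F\|X\|_F$. Normalization at most doubles the distance to a unit vector. Cauchy–Schwarz and Lemma 1(a) give

$$\epsilon_t^2\le C\,\frac{kd}{2^td_2}\,(\epsilon_{t-1}+2^{-t}).$$

The numbers $a_t=2^td_2\epsilon_t/(kd)$ thus satisfy $a_0\le2$ and $a_t^2\le C(2a_{t-1}+1)$. By induction they are bounded by a universal constant. Hence $\epsilon_T\le Ckd/m$, and trivially $\epsilon_T\le2$. ∎

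### B.3 Proof of Lemma 3

Averaging over the other bits does not increase total variation. So every guess of $b_{ja}$ is wrong with probability at least $3/8$. Apply this to the guess $\operatorname{sign}(\widehat A_{jj'}-h_{jj'})$. With probability at least $1/4$, the guess is wrong while the assumed separation holds, and then $|\widehat A_{jj'}-A_{jj'}|\ge\Delta$. There are at least $d_2/2$ free classes and at least $d_2/4$ anchors. Summing over these pairs proves the claim. ∎

## Appendix C. Proof of Theorems

### C.1 Proof of Theorem 3

We replace the constant perturbation by a field that agrees with it on the walls of the orthants. We then bound the Gaussian divergence of that field, using isometries familiar from Malliavin calculus [17].

Let $\phi$ be the density of $r$, and let $\partial_i^*h=-\phi^{-1}\partial_i(h\phi)$. This operator is the adjoint of $\partial_i$ in $L^2(\phi)$, and

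$$\partial_l\partial_i^*=\partial_i^*\partial_l+(K^{-1})_{il}.\tag{6}$$

Put $J=KM=I-R^2M$. Since $K\succ0$, the matrices $M$ and $J$ are smooth in $r$, with derivatives of polynomial growth. This justifies all integrations by parts below. Direct differentiation gives

$$\partial_iJ=-2r_iJe_ie_i^\top M,\tag{7}$$

$$\partial_l\partial_iJ=-2\,\mathbf 1\{i=l\}Je_ie_i^\top M+4r_ir_lM_{il}\,J(e_le_i^\top+e_ie_l^\top)M.\tag{8}$$

For any smooth $h$ of this kind, both $\partial_i(r_i^2h\phi)$ and $\partial_i\partial_l(r_i^2h\phi)$ integrate to zero over every orthant. To see this, integrate first in $r_i$. The boundary term at $r_i=0$ vanishes, also when $l=i$.

**(a)** We have $\partial_\mu\phi[a]=-\sum_i\partial_i(a_i\phi)$. Let $v=Ja$. Since $a_i-v_i=r_i^2(Ma)_i$ and $f$ is constant on orthants,

$$\partial_\mu\Phi[a]=\mathbb E\Big[f\sum_i\partial_i^*v_i\Big].$$

By (6),

$$\mathbb E\Big(\sum_i\partial_i^*v_i\Big)^2=\mathbb E\Big[v^\top K^{-1}v+\sum_{i,l}\partial_iv_l\,\partial_lv_i\Big].$$

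Set $s=RMa$ and $O=I-RMR$. Almost surely $0\preceq O\preceq I$ and $J=ROR^{-1}$, so $J_{il}J_{li}=O_{il}^2$. By (7) and $\sum_lO_{il}^2\le1$,

$$\sum_{i,l}\partial_iv_l\,\partial_lv_i=4\sum_{i,l}s_is_lO_{il}^2\le4\|s\|^2 .$$

The integrand is therefore at most $a^\top M(K+4R^2)Ma\le4a^\top Ma$. Cauchy–Schwarz proves (a).

**(b)** We have $\partial_K\phi[B]=\frac12\sum_{i,i'}\partial_i\partial_{i'}(B_{ii'}\phi)$. Let $U=JBJ^\top$. Then $B-U=R^2MB+JBMR^2$, whose $(i,i')$ entry has the form $r_i^2h+r_{i'}^2h'$. Hence

$$\partial_K\Phi[B]=\tfrac12\mathbb E[fZ],\qquad Z=\sum_{i,i'}\partial_i^*\partial_{i'}^*U_{ii'} .$$

Repeated use of (6) and the symmetry of $U$ give $\mathbb EZ^2=\mathbb E\,\mathcal I$, where

$$\mathcal I=2\operatorname{tr}\big((K^{-1}U)^2\big)+4\sum(K^{-1})_{i'l'}\,\partial_lU_{ii'}\,\partial_iU_{ll'}+\sum\partial_l\partial_{l'}U_{ii'}\;\partial_i\partial_{i'}U_{ll'} .$$

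Both sums run over $i,i',l,l'$.

We bound $\mathcal I$ pointwise. Fix a realization of $(r,t,\kappa)$ and regard $D=\operatorname{diag}(t_i)$ as a constant matrix. The substitution

$$(r,K,B)\mapsto(D^{-1}r,\ D^{-1}KD^{-1},\ D^{-1}BD^{-1})$$

sends $M$ to $DMD$ and $U$ to $D^{-1}UD^{-1}$, and leaves $\mathcal I$ unchanged. So we may assume $|r_i|\le1$ and $\|M\|\le\kappa$, and must show $\mathcal I\le C\kappa^8\|B\|_F^2$.

Let $\Xi=(I+K^{-1})^{1/2}$. We have $\|J\|\le1+\kappa$ and $J^\top K^{-1}J=MKM\preceq M$. Thus $\|\Xi J\|\le C\kappa$. By (7) and (8), every vector $a$ satisfies

$$\sum_i\|\Xi(\partial_iJ)a\|^2\le C\kappa^4\|a\|^2,\qquad\sum_{i,l}\|\Xi(\partial_l\partial_iJ)a\|^2\le C\kappa^6\|a\|^2 .$$

The second bound uses $\sum_{i,l}M_{il}^2(Ma)_i^2\le\kappa^4\|a\|^2$.

If two matrix families satisfy $\sum_iA_i^\top A_i\preceq\alpha I$ and $\sum_lA_l'^\top A_l'\preceq\alpha'I$, then $\sum_{i,l}\|A_iBA_l'^\top\|_F^2\le\alpha\alpha'\|B\|_F^2$. Applying this to each term of the product rule for $U=JBJ^\top$ gives

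$$\|\Xi U\Xi\|_F^2+\sum_i\|\Xi(\partial_iU)\Xi\|_F^2+\sum_{i,l}\|\Xi(\partial_l\partial_iU)\Xi\|_F^2\le C\kappa^8\|B\|_F^2 .$$

The matrix $\Xi^2$ dominates both $I$ and $K^{-1}$. By Cauchy–Schwarz, $\mathcal I$ is at most four times the left side. ∎

### C.2 Proof of Theorem 4

**Interpolation.** For $s\in[0,1]$, use the offsets $(1-s)v_j+sv_j'$ in (a). In (b), use $\sqrt{1-s}\,H\theta_j+\sqrt s\,H'\theta_j'$, where $H'$ is an independent copy of $H$. For the instances with $j_i\in\mathcal J$, let

$$r_i=\langle x_i,w_{j_i}\rangle+\eta\xi_i,$$

with $\eta>0$ and independent standard normal $\xi_i$. Our bounds will not depend on $\eta$. As $\eta\to0$, the signs agree with the noiseless labels with probability tending to one. The other labels are fixed functions of the design $(x_i,j_i)_{i\le m}$.

Given the design, $r$ is Gaussian, and its mean and covariance $K\succ0$ are affine in $s$. In (a) only the mean moves, with velocity

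$$a_i=\langle x_i,v'_{j_i}-v_{j_i}\rangle .$$

In (b) only the covariance moves, with velocity

$$B_{ii'}=\Gamma_{j_ij_{i'}}\langle x_i,x_{i'}\rangle/p,\qquad\Gamma=\Theta'^\top\Theta'-\Theta^\top\Theta .$$

We apply Theorem 3 given the design, average over the design by Jensen's inequality, and integrate over $s$. It suffices to bound the expectations in Theorem 3 uniformly in $s$.

**Conditional structure.** Let $\mathcal V$ be the span of the $\mathbb R^p$-components of the offsets. It has dimension at most $p/4$ and is independent of the $u_g$. Put $\nu_g=\min\{1,\operatorname{dist}(u_g,\mathcal V)\}$. Then $\|w_j\|\ge\nu_{g(j)}$. Also $\mathbb E\nu_g^{-4}\le C$, because $p\operatorname{dist}(u_g,\mathcal V)^2$ is chi-squared with at least $3p/4$ degrees of freedom.

Let $\mathcal G$ be the $\sigma$-field generated by the prior variables, the class indices and $r$. Define the standard normal variables $\rho_i=r_i/\sqrt{\|w_{j_i}\|^2+\eta^2}$. Given $\mathcal G$, the $x_i$ are independent Gaussian vectors with covariance at most $I$ and mean of norm at most $|\rho_i|$. Therefore, in (a),

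$$\mathbb E[a_i^4\mid\mathcal G]^{1/2}\le C(1+\rho_i^2)\|v'_{j_i}-v_{j_i}\|^2 ,\tag{9}$$

and in (b), for $i\ne i'$,

$$\mathbb E[\langle x_i,x_{i'}\rangle^4\mid\mathcal G]^{1/2}\le Cp(1+\rho_i^2)(1+\rho_{i'}^2).\tag{10}$$

For each group $g$, choose a subspace of $\mathbb R^p$ of dimension $\lceil p/2\rceil$ orthogonal to $\mathcal V$ and $u_g$. Let the rows of $Y_g$ be the coordinates of $x_i/\sqrt p$ in this subspace, for the instances of group $g$. Given $\mathcal G$, the entries of $Y_g$ are independent $\mathcal N(0,1/p)$. The contribution of the $u_g$ to the covariance shows that

$$K\succeq\operatorname{blockdiag}(Y_gY_g^\top).\tag{11}$$

**A diagonal bound for $M$.** Let $\sigma_g$ be the largest $\sigma\in(0,1]$ such that

$$\sum_{i:\,g(j_i)=g}\frac{\sigma^2}{r_i^2+\sigma^2}\le\frac p{16},\tag{12}$$

and put $t_i^2=r_i^2+\sigma_{g(j_i)}^2$.

Fix a group and drop its index. Let $\mathcal B=\{i:|r_i|\le\sigma\}$ and $D=\operatorname{diag}(\sigma/r_i)_{i\notin\mathcal B}$. By (12), $|\mathcal B|\le p/8$ and $\|D\|_F^2\le p/8$. Also $\|D\|\le1$. Define

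$$\varsigma=\sigma_{\min}(Y_{\mathcal B}),\qquad\omega=\|Y_{\mathcal B^c}^\top D\|,$$

with $\varsigma=1$ if $\mathcal B$ is empty. Every vector $z$ satisfies

$$\sigma\varsigma\|z_{\mathcal B}\|\le\|Y^\top z\|+\omega\|Rz\|,\qquad\sigma\|z_{\mathcal B^c}\|\le\|Rz\| .$$

Hence $\sum_it_i^2z_i^2\le\kappa_g(\|Y^\top z\|^2+\|Rz\|^2)$, where $\kappa_g=2+(1+\omega^2)/\varsigma^2$. Together with (11), this gives

$$M\preceq\operatorname{diag}(\kappa_{g(j_i)}/t_i^2).\tag{13}$$

Condition on $\mathcal G$ and let $t\ge1$. By (F1), $\omega\le2+t$ except with probability $e^{-pt^2/2}$. Pad $Y_{\mathcal B}$ to $\lfloor p/8\rfloor$ Gaussian rows, which cannot increase its smallest singular value. By (F2), $\varsigma^{-1}\le8t$ except with probability $t^{-3p/8}$. So

$$\mathbb P\{\kappa_g>Ct^4\mid\mathcal G\}\le2t^{-3p/8}.$$

In (b), set $\kappa=\max_g\kappa_g$ and take a union bound over the at most $p$ groups. Integrating the tails over $t\ge2$ gives, for a large enough $p_0$,

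$$\mathbb E[\kappa_g^{2}\mid\mathcal G]\le C\ \text{ in (a)},\qquad\mathbb E[\kappa^{16}\mid\mathcal G]\le C\ \text{ in (b)}.\tag{14}$$

**The size of $t_i$.** Put $A_i=(1+\rho_i^2)/t_i^2$. We claim that, for $i\ne i'$,

$$\mathbb E[A_i\mid j_i]\le C\beta,\qquad\mathbb E[A_iA_{i'}\mid j_i,j_{i'}]\le C\beta^2.\tag{15}$$

Condition on the prior variables and on $j_i,j_{i'}$. Define $\sigma_g^-$ as in (12), but omit instances $i,i'$ and replace $p/16$ by $p/32$. For $p\ge64$ we have $\sigma_g\ge\sigma_g^-$. The variables $\rho_i$, $\rho_{i'}$ and the family $(\sigma_g^-)_g$ are conditionally independent.

At a fixed $\sigma$, the sum defining $\sigma_g^-$ has independent terms in $[0,1]$. Each instance belongs to group $g$ with probability at most $\ell/d_2$, and its score then has density at most $1/\nu_g$. So the mean of the sum is at most $\pi\bar n\ell\sigma/\nu_g$. By (F3), conditionally,

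$$\mathbb P\{\sigma_g^-<\sigma\}\le(C\beta\sigma/\nu_g)^{p/32}.$$

For $p\ge96$, the conditional expectation of $(\sigma_g^-)^{-2}$ is therefore at most $C\beta^2/\nu_g^2$.

Since $(1+\rho^2)e^{-\rho^2/2}$ is bounded, a standard normal $\rho$ satisfies

$$\mathbb E\,\frac{1+\rho^2}{\nu^2\rho^2+\sigma^2}\le\frac C{\nu\sigma}.$$

Integrate over $\rho_i,\rho_{i'}$ and apply Cauchy–Schwarz. This bounds the conditional expectation of $A_iA_{i'}$ by $C\beta^2\nu_{g(j_i)}^{-2}\nu_{g(j_{i'})}^{-2}$. Averaging over the prior, with $\mathbb E\nu_g^{-4}\le C$, proves the second part of (15). Omitting only instance $i$ proves the first.

**Conclusion.** In (a), apply Cauchy–Schwarz given $\mathcal G$, and use (9) and (13)–(15):

$$\mathbb E\,a^\top Ma\le C\sum_i\mathbb E\big[\mathbf 1\{j_i\in\mathcal J\}\,\|v'_{j_i}-v_{j_i}\|^2A_i\big]\le C\bar n\beta\,\|V-V'\|_F^2 .$$

In (b), $B_{ii}=0$ because $\Gamma$ has zero diagonal. The same argument with (10) gives

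$$\mathbb E\Big[\kappa^8\sum_{i,i'}\frac{B_{ii'}^2}{t_i^2t_{i'}^2}\Big]\le\frac Cp\sum_{i\ne i'}\mathbb E\big[\Gamma_{j_ij_{i'}}^2A_iA_{i'}\big]\le\frac{C\bar n^2\beta^2}{p}\,\|\Gamma\|_F^2 .$$

Theorem 3 now yields both total variation bounds. ∎
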